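\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Reflection Proof for Parameter-Free Zeroth-Order Optimization with Ellipsoidal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Reflection Proof for POEM-ES}
\institute{}
\maketitle

\begin{abstract}
POEM-ES is a parameter-free zeroth-order method, due to Sholokhov and Rogozin, that queries the objective on a low-dimensional ellipsoid. We give a short proof of its high-probability convergence theorem without a smoothed objective, the divergence theorem, or an empirical Bernstein inequality.

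The main step pairs each query point with a mirror image, chosen so that the chord between them is parallel to the direction of the minimizer. Convexity in one variable then gives an approximate subgradient inequality for the objective itself. A single scalar recursion controls both the noise and the averaging weights. The only probabilistic results quoted are Hoeffding's lemma and Ville's inequality.

The bound holds for all horizons simultaneously, has an explicit constant, and contains only the square root of the usual confidence factor. We also show that a parenthesis in the printed definition of that factor has to be corrected.
\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in X} f(x)\triangleq \E_{\xi\sim\Xi}[F(x;\xi)],
\end{equation}
in which $X\subseteq\R^d$ is convex and compact, each $F(\cdot;\xi)$ is convex and Lipschitz, and an algorithm observes values of $F$ but no gradients.

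Methods for this setting usually replace the gradient by a finite difference in a random direction. Flaxman et al.~\cite{flaxman} used Stokes' theorem to identify the mean of the spherical estimator with the gradient of a smoothed objective. Smoothing also underlies the nonsmooth two-point analyses of Nesterov and Spokoiny~\cite{nesterov}, Duchi et al.~\cite{duchi}, and Shamir~\cite{shamir}.

Ren and Luo~\cite{poem} combined this estimator with the DoG step size of Ivgi et al.~\cite{dog} to obtain the parameter-free method POEM. Chen and Rogozin~\cite{dpoem} gave a decentralized version. Sholokhov and Rogozin~\cite{poemes} introduced POEM-ES, which samples from an ellipsoid determined by a matrix of rank $r$, condition number $\kappa$ on its range, and trace $d^*$. Their main theorem gives the oracle complexity $\tilde{\mathcal O}((r^2\kappa+d^*)L^2D_X^2/\varepsilon^2)$. All three analyses pass to a smoothed objective and then use the concentration inequality of~\cite{dog} for randomly weighted martingales. That inequality rests on the time-uniform empirical Bernstein bound of Howard et al.~\cite{howard}.

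In this paper we prove the theorem of~\cite{poemes} without either of these two steps. Two observations replace them.
\begin{itemize}
\item \textbf{Reflection.} The analysis needs the mean of the estimator in one direction only, namely $x_t-x_*$. In that direction the antipodal query can be replaced by a reflected one without changing the mean. The required inequality then holds for each pair of points separately.
\item \textbf{Normalization.} Divide a sum with nondecreasing weights by the current weight. The result evolves by adding a term and then shrinking toward zero. Shrinking cannot increase the size of the noise, so the proof of Azuma's inequality applies. Summing the same recursion bounds the total weight from below.
\end{itemize}

We keep the division of the error into regret, noise, and bias from~\cite{dog,poem}. Our regret estimate is a rearrangement of~\cite[Lemma~1]{dog}, which builds on~\cite{carmon22}, and our weight estimate is a variant of~\cite[Lemma~3]{dog}. Both are proved here in full. The reflected pair is an exchangeable pair in the sense of Stein~\cite{stein}, and the hyperbolic cosine is a classical martingale potential, used for example by Pinelis~\cite{pinelis}. We know of no earlier analysis of this estimator by the reflection argument. Table~\ref{tab:compare} compares the two proofs.

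Sections~\ref{sec:pre} and~\ref{sec:alg} recall the setting and the method. Section~\ref{sec:theory} contains the analysis, Section~\ref{sec:theta} treats the misplaced parenthesis in the original statement, and Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering
\caption{Ingredients of the two convergence proofs for POEM-ES.}
\label{tab:compare}
\small
\begin{tabular}{p{0.15\textwidth}p{0.45\textwidth}p{0.34\textwidth}}
\hline
Step & Proof in~\cite{poemes} & This paper\\
\hline\hline
Estimator & Smoothed surrogate, Rademacher's theorem, weak Gauss--Green formula & One reflection and a comparison of two slopes\\[2pt]
Noise & Weighted martingale bound quoted from~\cite{dog}, based on~\cite{howard} & Recursion~\eqref{eq:recursion}, Hoeffding's lemma, Ville's inequality\\[2pt]
Weights & Lemma quoted from~\cite{dog}, then two cases & Sum of recursion~\eqref{eq:recursion}\\[2pt]
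Regret & Argument of~\cite{dog} & The same, in one telescoping sum\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

This section fixes the notation and hypotheses and states the two results that we quote.

\subsection{Notation}

Norms are Euclidean, or operator norms for matrices. We write $\Pi_X$ for the projection onto $X$ and put $\log_+u\triangleq1+\log u$. The matrix $\hat\Sigma\in\R^{d\times d}$ is symmetric positive semi-definite with largest eigenvalue $1$. Put
\[
\cS\triangleq\operatorname{range}(\hat\Sigma),\qquad
r\triangleq\dim\cS,\qquad
d^*\triangleq\operatorname{tr}(\hat\Sigma),\qquad
\kappa\triangleq1/\lambda_r(\hat\Sigma),
\]
where $\lambda_r$ is the smallest positive eigenvalue. Let $A\triangleq\hat\Sigma^{1/2}$, with pseudoinverse $A^+$. Both matrices are symmetric, they are mutually inverse on $\cS$, and $\|A\|=1$, $\|A^+\|=\sqrt\kappa$.

Let $\mathcal U$ be the uniform distribution on the unit sphere of $\cS$. In any orthonormal basis of $\cS$, the squared coordinates of $v\sim\mathcal U$ have equal means and sum to $1$. Hence
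\begin{equation}\label{eq:moment}
\E\ip vw^2=\|w\|^2/r\qquad\text{for all }w\in\cS.
\end{equation}
As in~\cite{dog}, the confidence factor for $t\geqslant1$ and $\delta\in(0,1)$ is
\begin{equation}\label{eq:theta}
\theta_{t,\delta}\triangleq\log\frac{60\log(6t)}{\delta}.
\end{equation}
It exceeds $1$ and increases with $t$.

\subsection{Problem Setting and Assumptions}

\begin{assumption}[Domain]\label{as:domain}
The set $X$ is convex and compact, with diameter $D_X$.
\end{assumption}

\begin{assumption}[Components]\label{as:convex}
For some $L>0$ and almost every $\xi$, the function $F(\cdot;\xi)$ is convex and $L$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
Given two points, the oracle draws a fresh $\xi\sim\Xi$ and evaluates $F(\cdot;\xi)$ at both. For every $x$, we have $\E F(x;\xi)=f(x)\in\R$.
\end{assumption}

\begin{assumption}[Subspace]\label{as:subspace}
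The initial point $x_0\in X$ satisfies $\Pi_X(x_0+\cS)\subseteq x_0+\cS$, and Problem~\eqref{eq:problem} has a minimizer $x_*\in x_0+\cS$.
\end{assumption}

In particular, $f$ is convex and $L$-Lipschitz on $\R^d$. These are the hypotheses of~\cite{poemes}, except that we do not need the subgradients of $f$ to lie in $\cS$.

\subsection{Two Classical Inequalities}

\emph{Hoeffding's lemma}~\cite{hoeffding} states that if $Z$ has mean zero and takes values in an interval of length $2$, then $\E e^{\lambda Z}\leqslant e^{\lambda^2/2}$ for all $\lambda\in\R$.

\emph{Ville's inequality}~\cite{ville} states that a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\exists t: M_t\geqslant c)\leqslant1/c$ for all $c>0$.

\section{The POEM-ES Method}\label{sec:alg}

Algorithm~\ref{alg} is the method of~\cite{poemes}. It uses the estimator
\begin{equation}\label{eq:estimator}
g(x,\mu;v,\xi)\triangleq\frac r{2\mu}\bigl(F(x+\mu Av;\xi)-F(x-\mu Av;\xi)\bigr)A^+v
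\end{equation}
and the quantities
\[
\bar r_t\triangleq\max\Bigl\{r_\epsilon,\max_{k\leqslant t}\|x_k-x_0\|\Bigr\},\qquad
N_t\triangleq\sum_{k=0}^{t-1}\frac{\bar r_k}{\bar r_t},\qquad
\bar x_t\triangleq\frac1{N_t}\sum_{k=0}^{t-1}\frac{\bar r_k}{\bar r_t}\,x_k.
\]

\begin{algorithm}[H]
\caption{POEM-ES~\cite{poemes}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in X$, $r_\epsilon\in(0,D_X]$, $T\geqslant1$, $\hat\Sigma$; set $G_{-1}=0$
\For{$t=0,\dots,T-1$}
\State Draw $v_t\sim\mathcal U$ and $\xi_t\sim\Xi$, independently of each other and of the past
\State $\mu_t=\bar r_t\sqrt{d^*/(t+1)}$,\quad $g_t=g(x_t,\mu_t;v_t,\xi_t)$
\State $G_t=G_{t-1}+\|g_t\|^2$,\quad $\eta_t=\bar r_t/\sqrt{G_t}$ \Comment{$\eta_t=0$ if $G_t=0$}
\State $x_{t+1}=\Pi_X(x_t-\eta_tg_t)$
\EndFor
\State \textbf{Output:} $\bar x_{\tau_T}$, where $\tau_T$ maximizes $N_t$ over $1\leqslant t\leqslant T$
\end{algorithmic}
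\end{algorithm}

The iterates do not depend on $T$, so we regard them as one infinite sequence. Clearly $r_\epsilon=\bar r_0\leqslant\bar r_1\leqslant\dots\leqslant D_X$. Since $g_t\in\cS$, Assumption~\ref{as:subspace} and induction give $x_t-x_*\in\cS$ for all $t$. We write $\E_t$ for expectation conditional on $(v_k,\xi_k)_{k<t}$. These variables determine $x_t$, $\bar r_t$, and $\mu_t$.

\section{Theoretical Analysis}\label{sec:theory}

We first study a single estimate, then state three lemmas about the trajectory, and end with the convergence theorem. Assumptions~\ref{as:domain}--\ref{as:subspace} are in force, and $B\triangleq Lr\sqrt\kappa$.

\subsection{Reflection in Place of Smoothing}

\begin{lemma}[Reflection Inequality]\label{lem:reflection}
Fix $x\in\R^d$, $\mu>0$, and $h\in\cS$. Let $g=g(x,\mu;v,\xi)$ with independent $v\sim\mathcal U$ and $\xi\sim\Xi$. Then $\|g\|\leqslant B$ almost surely, and
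\begin{equation}\label{eq:reflection}
\E\ip gh\geqslant f(x)-f(x-h)-2L\mu.
\end{equation}
\end{lemma}

\begin{proof}
The difference in~\eqref{eq:estimator} has absolute value at most $2L\mu$, and $\|A^+v\|\leqslant\sqrt\kappa$. This gives the norm bound.

Denote the right side of~\eqref{eq:reflection} by $\gamma$. We may assume $h\neq0$. Put $w=A^+h$, and reflect $v$ in the hyperplane orthogonal to $w$:
\[
v'=v-\frac{2\ip vw}{\|w\|^2}\,w,\qquad y=x+\mu Av,\qquad y'=x+\mu Av'.
\]
Both $u=-v$ and $u=v'$ have law $\mathcal U$ and satisfy $\ip vw=-\ip uw$. Thus $\E[f(x+\mu Au)\ip vw]$ is the same for the two choices. Since $\ip{A^+v}h=\ip vw$, averaging over $\xi$ and replacing $-v$ by $v'$ gives
\begin{equation}\label{eq:swap}
\E\ip gh=\frac r{2\mu}\,\E\bigl[(f(y)-f(y'))\ip vw\bigr].
\end{equation}

The new chord is parallel to $h$. Indeed $Aw=h$, so $y-y'=\alpha h$ with $\alpha=2\mu\ip vw/\|w\|^2$. If $\alpha>0$, the points $y'-h$, $y'$, $y$ lie on a line in this order. Convexity along that line, followed by the Lipschitz bound with $\|y'-x\|\leqslant\mu$, gives
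\[
\frac{f(y)-f(y')}{\alpha}\geqslant f(y')-f(y'-h)\geqslant\gamma.
\]
If $\alpha<0$, exchanging $y$ and $y'$ shows that the same quotient is again at least $\gamma$. Multiplying by $\alpha\ip vw\geqslant0$, we obtain
\[
(f(y)-f(y'))\ip vw\geqslant2\mu\gamma\,\frac{\ip vw^2}{\|w\|^2},
\]
which also holds when $\alpha=0$. Insert this into~\eqref{eq:swap} and use~\eqref{eq:moment}.
\qed
\end{proof}

\subsection{Key Lemmas}

Put $a_k\triangleq\ip{g_k}{x_k-x_*}$ and $Z_k\triangleq(\E_ka_k-a_k)/(BD_X)$. Lemma~\ref{lem:reflection}, applied conditionally with $h=x_k-x_*$, gives $|a_k|\leqslant BD_X$ and
\begin{equation}\label{eq:onestep}
f(x_k)-f(x_*)\leqslant a_k+BD_XZ_k+2L\mu_k.
\end{equation}
We will sum this inequality with weights $\bar r_k/\bar r_t$. The first term is bounded along the trajectory as in~\cite{dog}.

\begin{lemma}[Regret]\label{lem:regret}
Almost surely, for all $t\geqslant1$,
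\[
\sum_{k=0}^{t-1}\frac{\bar r_k}{\bar r_t}\,a_k\leqslant3BD_X\sqrt t.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:regret}.
\end{proof}

The second term produces the normalized noise $Y_t\triangleq\sum_{k=0}^{t-1}(\bar r_k/\bar r_t)Z_k$, which obeys the same recursion as the total weight $N_t$. With $q_t\triangleq\bar r_t/\bar r_{t+1}\in(0,1]$,
\begin{equation}\label{eq:recursion}
Y_{t+1}=q_t(Y_t+Z_t),\qquad N_{t+1}=q_t(N_t+1),\qquad Y_0=N_0=0.
\end{equation}
The factor $q_t$ may depend on $Z_t$. This causes no difficulty, because the noise bound uses only $0<q_t\leqslant1$.

\begin{lemma}[Noise]\label{lem:noise}
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|Y_t|\leqslant3\sqrt{t\,\theta_{t,\delta}}\qquad\text{for all }t\geqslant1.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:noise}.
\end{proof}

The product of the factors $q_t$ is at least $r_\epsilon/D_X$, so they cannot keep $N_t$ small for long.

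\begin{lemma}[Total Weight]\label{lem:weight}
For all $T\geqslant1$,
\[
N_{\tau_T}\geqslant\frac{T}{2\log_+(D_X/r_\epsilon)}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:weight}.
\end{proof}

Summing~\eqref{eq:onestep} and dividing by the total weight now gives the main result.

\begin{theorem}[Convergence of POEM-ES]\label{thm:main}
Let Assumptions~\ref{as:domain}--\ref{as:subspace} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies, simultaneously for all $T\geqslant1$,
\begin{equation}\label{eq:main}
\boxed{\,f(\bar x_{\tau_T})-f(x_*)\leqslant12\,\frac{r\sqrt\kappa+\sqrt{d^*}}{\sqrt T}\,\sqrt{\theta_{T,\delta}}\;LD_X\log_+\!\left(\frac{D_X}{r_\epsilon}\right).}
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Each iteration uses two function values, so~\eqref{eq:main} gives the oracle complexity $\tilde{\mathcal O}((r^2\kappa+d^*)L^2D_X^2/\varepsilon^2)$. Theorem~1 of~\cite{poemes} has the same form, with an unspecified constant, probability $1-2\delta$, and the first power of the confidence factor.
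\end{remark}

\section{Considerations on the Confidence Factor}\label{sec:theta}

This section compares Theorem~\ref{thm:main} with the original statement and is not needed for the proof. In~\cite{poemes}, as in~\cite{poem,dpoem}, the confidence factor is printed as
\[
\theta'_{T,\delta}=\log\bigl(60\log(6T/\delta)\bigr).
\]
The inequality of~\cite{dog} from which it is taken has the factor~\eqref{eq:theta}, with $\delta$ outside the inner logarithm.

\subsection{The Bound with the Printed Factor}

We have $\theta_{T,\delta}\leqslant\theta'_{T,\delta}+\log(1/\delta)$ and $\theta'_{T,\delta}>4.6$. Hence
\[
\sqrt{\theta_{T,\delta}}\leqslant\theta'_{T,\delta}\sqrt{1+\log(1/\delta)/(\theta'_{T,\delta})^2}.
\]
Theorem~\ref{thm:main} therefore implies the bound exactly as printed, for all $T$, with a constant depending only on $\delta$. The absolute constant $17$ suffices whenever $\log(1/\delta)\leqslant(\theta'_{T,\delta})^2$. This covers every $T$ when $\delta\geqslant10^{-9}$, and all sufficiently large $T$ for any fixed $\delta$.

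\subsection{Necessity of the Correction}

No proof can give the printed bound with one constant for all $T$ and $\delta$. The following example shows this, in agreement with the quantile lower bound of Carmon and Hinder~\cite[Proposition~1]{carmon24}.

\begin{proposition}
There is an instance satisfying all assumptions of~\cite{poemes} with the following property. For every $C>0$ there are $T$ and $\delta$ for which~\eqref{eq:main}, with $C\theta'_{T,\delta}$ in place of $12\sqrt{\theta_{T,\delta}}$, fails with probability greater than $2\delta$.
\end{proposition}

\begin{proof}
Take $d=1$, $\hat\Sigma=1$, $X=[-1,1]$, $x_0=0$, and $r_\epsilon=2$. Let $F(x;\xi)=\xi x$, where $\xi=1$ with probability $2/3$ and $\xi=-1$ otherwise. Then $L=1$, $f(x)=x/3$, $x_*=-1$, and $g_t=\xi_t$.

With probability $3^{-T}$, the first $T$ samples all equal $-1$. On this event $x_0,\dots,x_T\geqslant0$, so the output has error at least $1/3$. For $\delta=3^{-T-1}$ the event has probability greater than $2\delta$. The proposed bound is $4C\theta'_{T,\delta}/\sqrt T=\mathcal O(C\log T/\sqrt T)$, which is below $1/3$ for large $T$.
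\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for POEM-ES follows from a comparison of slopes along reflected chords, two telescoping sums, and a hyperbolic cosine supermartingale. Lemma~\ref{lem:reflection} does not involve the step size. It can therefore replace randomized smoothing in other analyses of this estimator that need only an approximate subgradient inequality.

\appendix

\section{Proofs of the Key Lemmas}

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Put $b_k=\sqrt{G_{k-1}}$ and $p_k=\frac12(\|x_k-x_*\|^2-\|x_0-x_*\|^2)$. Factoring the difference of squares gives $|p_k|\leqslant D_X\bar r_k$. Since $\Pi_X$ is nonexpansive,
\[
\eta_ka_k\leqslant p_k-p_{k+1}+\tfrac12\eta_k^2\|g_k\|^2.
\]
Multiply by $b_{k+1}$ and use $\|g_k\|^2=b_{k+1}^2-b_k^2\leqslant2b_{k+1}(b_{k+1}-b_k)$ to get
\[
\bar r_ka_k\leqslant b_kp_k-b_{k+1}p_{k+1}+(p_k+\bar r_k^2)(b_{k+1}-b_k).
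\]
If $b_{k+1}=0$, both sides vanish. For $k<t$ we have $p_k+\bar r_k^2\leqslant2D_X\bar r_t$, and $b_k$ is nondecreasing with $b_0=0$. Summing gives
\[
\sum_{k=0}^{t-1}\bar r_ka_k\leqslant-b_tp_t+2D_X\bar r_tb_t\leqslant3D_X\bar r_tb_t.
\]
Finally, $b_t\leqslant B\sqrt t$ by Lemma~\ref{lem:reflection}.
\qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Conditionally on $(v_k,\xi_k)_{k<t}$, the value $Y_t$ is fixed, while $Z_t$ has mean zero and lies in an interval of length $2$. By~\eqref{eq:recursion}, $|Y_{t+1}|\leqslant|Y_t+Z_t|$. Hoeffding's lemma for $\lambda$ and $-\lambda$ therefore gives
\[
\E_t\cosh(\lambda Y_{t+1})\leqslant\E_t\cosh(\lambda Y_t+\lambda Z_t)\leqslant e^{\lambda^2/2}\cosh(\lambda Y_t).
\]
So $M_t=e^{-\lambda^2t/2}\cosh(\lambda Y_t)$ is a nonnegative supermartingale with $M_0=1$.

Fix $m=2^j$ with $j\geqslant0$, and take $\lambda=\sqrt{\theta_{m,\delta}/m}$. If the claimed bound fails at some $t\in[m,2m)$, then $|Y_t|\geqslant3\sqrt{m\theta_{m,\delta}}$, and so $M_t\geqslant\frac12\exp(3\theta_{m,\delta}-\theta_{m,\delta})$. By Ville's inequality, this has probability at most
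\[
2e^{-2\theta_{m,\delta}}=\frac{2\delta^2}{(60\log(6\cdot2^j))^2}\leqslant\frac{\delta}{2(j+1)^2}.
\]
The sum over $j\geqslant0$ is less than $\delta$.
\qed

\subsection{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

Write $N=N_{\tau_T}=\max_{t\leqslant T}N_t$. Recursion~\eqref{eq:recursion} says that
\[
1=N_{t+1}-N_t+(1-q_t)(N_t+1).
\]
Sum over $t<T$ and use $1-q_t\leqslant\log(1/q_t)$ to obtain
\[
T\leqslant N+(N+1)\log(\bar r_T/r_\epsilon)\leqslant(N+1)\log_+(D_X/r_\epsilon).
\]
Since $\|x_1-x_0\|\leqslant\eta_0\|g_0\|\leqslant r_\epsilon$, we have $N\geqslant N_1=1$. Hence $N+1\leqslant2N$, and the claim follows.
\qed

\section{Proof of the Convergence Theorem}\label{app:main}

Work on the event of Lemma~\ref{lem:noise}, which does not depend on $T$. Fix $T\geqslant1$ and let $t=\tau_T$. We have $\sum_{k<t}\mu_k\leqslant D_X\sqrt{d^*}\sum_{k=1}^tk^{-1/2}\leqslant2D_X\sqrt{d^*t}$. Jensen's inequality, \eqref{eq:onestep}, and Lemmas~\ref{lem:regret} and~\ref{lem:noise} now give
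\begin{align*}
N_t\bigl(f(\bar x_t)-f(x_*)\bigr)
&\leqslant\sum_{k=0}^{t-1}\frac{\bar r_k}{\bar r_t}\,a_k+BD_XY_t+2L\sum_{k=0}^{t-1}\mu_k\\
&\leqslant3BD_X\sqrt t+3BD_X\sqrt{t\,\theta_{t,\delta}}+4LD_X\sqrt{d^*t}\\
&\leqslant6\bigl(r\sqrt\kappa+\sqrt{d^*}\bigr)LD_X\sqrt{T\,\theta_{T,\delta}}.
\end{align*}
Dividing by $N_t$ and applying Lemma~\ref{lem:weight} proves~\eqref{eq:main}.
\qed

\end{document}
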